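# Sharp sample size thresholds for regularized low tubal-rank plus sparse tensor regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** Roy and Michailidis model a $d_1\times d_2\times d_3$ regression coefficient as a tensor of tubal rank $r$ plus a tensor with $s$ non-zero column fibers. Their error bound adds the complexities of the two parts. We show that the sample size their convex estimator needs is instead multiplicative when the fibers share a direction. For standard Gaussian predictors and well-conditioned components, the relative error stays bounded away from zero, for every tuning, unless $n\gtrsim\eta rsd_1$, where $\eta\le1$ measures the alignment of the fibers. We then study a random model patterned on their simulations, with $d_1=d_2=d$. Under explicit growth and sparsity conditions, and in the small-noise limit, there are two sharp thresholds: $\frac34rsd$ for estimation, and $\frac34rsd(1+s/d)$ for also selecting the rank and the support. If the singular values are simple, no convex penalty with the same symmetries achieves noiseless recovery below the first threshold. In contrast, $2rdd_3+sd+1$ noiseless observations determine both components.

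**MSC2020 subject classifications:** Primary 62J07; secondary 15A69, 90C25.

**Keywords and phrases:** Tensor regression, tubal rank, group lasso, lower bound, model selection.

## 1. Introduction

Tensor regression relates a scalar outcome to an array of predictors, and in high dimension it requires a structured coefficient. One such structure is a low tubal rank [12]. Roy and Michailidis [20] combine it with sparsity. Their coefficient is $L^*+S^*\in\mathbb R^{d_1\times d_2\times d_3}$, where $L^*$ has tubal rank $r$ and $S^*$ has $s$ non-zero column fibers. They penalize least squares by the tensor nuclear norm and the group lasso. Their Theorem 3.4 bounds the squared error of the two components by a multiple of

$$\sigma^2\,\frac{r(d_1+d_2)+sd_1+s\log(d_2d_3)}{n}+\frac{\alpha^2s}{d_2},\tag{1}$$

where $\alpha/\sqrt{d_2}$ bounds the norms of the lateral slices of $L^*$. Their simulations also ask the estimator to find the rank of $L^*$ and the support of $S^*$.

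The model has at most $m=r(d_1+d_2)d_3+sd_1$ parameters, and earlier work suggests that about $m$ observations should suffice. This is so for the low tubal-rank part alone [14]. For independently rotated components, [15] shows that the threshold of convex demixing is a sum of statistical dimensions. For low-rank plus sparse matrices with random support and signs, [24] attains the parameter count up to logarithms. [10] gives a general sufficient condition that deteriorates with the coherence of the components. Sharp selection thresholds for a single structure are in [23, 17].

Slice-specific effects need not have random signs, however. In the simulations of [20], the non-zero entries of $S^*$ are Uniform$(0,1)$, so all its fibers lean toward one direction. This creates a conflict for the ratio $\lambda$ of the two tuning parameters. If $\lambda\gg1/\sqrt s$, the common part of the fibers is cheaper as a low tubal-rank tensor. If $\lambda\ll\sqrt{rd_1/n}$, the responses generated by $L^*$ are cheaper to fit with the sparse component. Both failures can be avoided only when $n\gtrsim rsd_1$.

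The contribution of this paper is to make this obstruction exact. We prove a finite-sample lower bound for all tuning parameters at once, and extend it, for noiseless recovery, to all convex penalties with the same symmetries. In a random model, under growth conditions and in the small-noise limit, we show that its constant is attained and that selection has a second sharp threshold. We know of no earlier lower bound of this product form, or sharp threshold, for this estimator.

Several ingredients are borrowed. The restriction that aligned outliers place on $\lambda$ appears, for fully observed matrices, in [25], and [6] discusses the bias caused by non-random signs. The comparison of a subgradient with a random subspace follows the lower bounds for simultaneously structured models [18, 16]. The use of convex hulls of orbits follows [4]. Our certificates combine the contraction argument of [5, 11] with the Gaussian construction of [3]. The role of the shortest certificate in selection is from [8, 22].

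Section 2 describes the model and the estimator, Section 3 gives the general lower bounds, and Section 4 gives the sharp thresholds. Section 5 concludes. Proofs are in Appendix A, and the standard facts they use are in Appendix B.

**Notation:** Put $D=d_1d_2d_3$. Frontal slices are indexed by $t\in\mathbb Z_{d_3}$, and the column fibers of a tensor $M$ are $M_g\in\mathbb R^{d_1}$ for $g=(j,t)$. The matrix $M_{Mat}$ has these fibers as columns. We write $\|M\|_{2,1}$ and $\|M\|_{2,\infty}$ for the sum and the maximum of their norms. The tensor with fibers $h_gu$ is $u\otimes h$.

Boldface $\mathbf M=Circ(M)$ is the block-circulant matrix whose $(t,t')$ block is frontal slice $t-t'$. The t-product $*$ corresponds to multiplying these matrices. The singular values of $\mathbf M$ are those of the Fourier slices $M_{[\omega]}=\sum_tM_{::t}e^{-2\pi i\omega t/d_3}$, and

$$\langle M,M'\rangle=d_3^{-1}\langle\mathbf M,\mathbf M'\rangle=d_3^{-1}\sum_\omega\operatorname{Re}\langle M_{[\omega]},M'_{[\omega]}\rangle .$$

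The tensor nuclear norm is $\|M\|_{tnn}=\|\mathbf M\|_*/d_3$. Its dual is $\|M\|_{sp}=\|\mathbf M\|$, where $\|\cdot\|$ denotes the operator or Euclidean norm. The symbol $P$ denotes an orthogonal projection.

## 2. The regression model and its estimation

We observe

$$y_i=\langle L^*+S^*,X_i\rangle+\sigma\xi_i,\qquad i=1,\dots,n.$$

Unless stated otherwise, the $\xi_i$ and the entries of the $X_i$ are independent $N(0,1)$. Let $X$ be the map $M\mapsto(\langle M,X_i\rangle)_{i\le n}$. The estimator of [20] is

$$(\hat L,\hat S)\in\arg\min_{L,S}\Big\{\frac1{2n}\|y-X(L+S)\|^2+\lambda_L\|L\|_{tnn}+\lambda_S\|S\|_{2,1}\Big\},\tag{2}$$

with $\lambda_L,\lambda_S>0$. We put $\lambda=\lambda_S/\lambda_L$.

As in the simulations of [20], every Fourier slice of $L^*$ has rank $r\ge1$, so $\mathbf L^*$ has rank $rd_3$. Let $L^*=U*K*V^T$ be the reduced t-SVD. Put $Q=U*V^T$, so that $\|Q\|_F^2=r$. With $\Pi_U=\mathbf U\mathbf U^T$ and $\Pi_V=\mathbf V\mathbf V^T$, the projection onto the tangent space $\mathbb T$ acts by

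$$\mathbf M\mapsto\Pi_U\mathbf M+\mathbf M\Pi_V-\Pi_U\mathbf M\Pi_V.$$

Let $\Omega$ be the set of the $s\ge1$ non-zero fibers of $S^*$, and let $\mathbb S$ be the space of tensors supported on $\Omega$. Define $\Xi\in\mathbb S$ by $\Xi_g=S^*_g/\|S^*_g\|$. The space $\mathbb M=\mathbb T+\mathbb S$ has dimension at most $m$.

### 2.1. Optimality conditions

Call $W$ a *$\lambda$-certificate* for $(L,S)$ if

$$\|W\|_{sp}\le1,\quad\langle W,L\rangle=\|L\|_{tnn},\quad\|W\|_{2,\infty}\le\lambda,\quad\langle W,S\rangle=\lambda\|S\|_{2,1}.$$

Every solution of (2) has the $\lambda$-certificate

$$\hat W=X^T\hat z,\qquad\hat z=\frac{y-X(\hat L+\hat S)}{n\lambda_L}.\tag{3}$$

For the true pair, the conditions become

$$P_{\mathbb T}W=Q,\quad P_\Omega W=\lambda\Xi,\quad\|P_{\mathbb T^\perp}W\|_{sp}\le1,\quad\|P_{\Omega^c}W\|_{2,\infty}\le\lambda .$$

We call such a certificate *strict* if both inequalities are strict.

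## 3. Theoretical results

Let $\tau$ be the smallest non-zero singular value of $\mathbf L^*$, and let $b=\min_{g\in\Omega}\|S_g^*\|$. We call the components *well-conditioned* when $\tau\sqrt r\asymp\|L^*\|_F$ and $b\sqrt s\asymp\|S^*\|_F$. The *alignment* of the fibers is

$$\eta=\|\Xi_{Mat}\|^2/s=\max_{\|u\|=1}\frac1s\sum_{g\in\Omega}\langle u,\Xi_g\rangle^2\le1 .$$

In this section $n\le D$. For $\zeta>0$ and $\sqrt\ell+\zeta<\sqrt D$, put

$$\psi_\ell=\frac{\sqrt n+\sqrt\ell+\zeta}{1-(\sqrt\ell+\zeta)/\sqrt D}.$$

This is close to $\sqrt n$ when $\ell$ and $\zeta^2$ are small compared with $n$.

Lemma 3.1 lists what a certificate must do near the truth. Lemma 3.2 limits what a combination of the predictors can do. Theorem 3.3 combines them, and Theorem 3.4 treats other penalties.

**Lemma 3.1.** *If $W$ is a $\lambda$-certificate for any pair $(L,S)$, then*

$$\langle W,Q\rangle\ge r-\frac{4\|L-L^*\|_F^2}{\tau^2}\qquad\text{and}\qquad\lambda\Big(\sqrt{\eta s}-\frac{2\|S-S^*\|_F}{b}\Big)\le1 .$$

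**Lemma 3.2.** *Fix a subspace $\mathbb V$ of dimension at most $\ell$. With probability at least $1-2e^{-\zeta^2/2}$, every $W$ in the span of the predictors satisfies $\|P_{\mathbb V}W\|_F\le\psi_\ell\|W\|_F/\sqrt D$.*

**Theorem 3.3.** *Fix $(L^*,S^*)$. With probability at least $1-2e^{-\zeta^2/2}$, simultaneously for all $\sigma\ge0$ and all $\lambda_L,\lambda_S>0$, every solution of (2) satisfies*

$$\frac{\|\hat L-L^*\|_F}{\tau\sqrt r}+\frac{\|\hat S-S^*\|_F}{b\sqrt{\eta s}}\ \ge\ \frac12\Big(1-\frac{\psi_1}{\sqrt{\eta\,r\,s\,d_1}}\Big).\tag{4}$$

The bound covers tuning by the AIC of [20], by cross-validation, or by an oracle. When $\eta$ is of constant order and $d_1\asymp d_2$, the sample size $\eta rsd_1$ exceeds $m$ by a factor of order $\min(r,s/d_3)$.

Next, call a convex function $F(L,S)$ with values in $(-\infty,\infty]$ a *symmetric penalty* if it is unchanged by each of these operations:

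- replacing $L$ by $O_1*L*O_2^T$, for orthogonal tensors $O_1,O_2$;
- permuting the column fibers of $S$;
- applying an orthogonal map to any one column fiber of $S$.

Examples include the penalty in (2), its constrained forms, frequency-weighted nuclear norms, elastic nets and sorted group norms. We say that $F$ *recovers* $(L^*,S^*)$ if $F(L^*,S^*)<\infty$ and this pair is the unique minimizer of $F$ subject to $X(L+S)=X(L^*+S^*)$.

**Theorem 3.4.** *Suppose the non-zero singular values within each Fourier slice of $L^*$ are distinct, with left singular vectors $p_{\omega,i}$. Fix a unit vector $u\in\mathbb R^{d_1}$ and put*

$$\eta_0=\min_{g\in\Omega}\langle u,\Xi_g\rangle^2,\qquad\gamma=\max_{\omega,i}|\langle u,p_{\omega,i}\rangle| .$$

*If $\psi_{rd_3}^2<\eta_0rsd_1/(1+r\gamma^2)$, then with probability at least $1-2e^{-\zeta^2/2}$ no symmetric penalty recovers $(L^*,S^*)$.*

The penalty may be chosen after seeing the data and the truth.

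## 4. Performance evaluation under a random design

We now evaluate (2) analytically. Let $d_1=d_2=d\to\infty$, and let $L^*$, $S^*$, $X$ and $\xi$ be independent. We first list the assumptions and then comment on them.

**Assumption 1.** $\mathbf U=\mathbf G_U(\mathbf G_U^T\mathbf G_U)^{-1/2}$ and $\mathbf V=\mathbf G_V(\mathbf G_V^T\mathbf G_V)^{-1/2}$, where $G_U,G_V\in\mathbb R^{d\times r\times d_3}$ have independent $N(0,1/(dd_3))$ entries. The tensor $K$ is fixed, and its Fourier slices are diagonal with positive diagonal entries.

**Assumption 2.** Independently in each frontal slice, $s_0$ columns are chosen uniformly at random. Their entries are independent Uniform$(0,1)$, and the rest of $S^*$ is zero. Thus $s=s_0d_3$.

**Assumption 3.** With $\kappa=1+s/d$,

$$r\to\infty,\qquad s_0\to\infty,\qquad\log^2d=o(d_3),\qquad rd_3\le d,\qquad rs_0\kappa^2\log d=o(d).$$

- Assumption 1 makes the singular vectors uniformly distributed. In [20] they come from the t-SVD of a tensor with uniform entries.
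- Assumption 2 is the generator used in [20].
- Assumption 3 makes the product $rs_0$ dominate the sum $r+s_0$, and keeps both thresholds below at $o(D)$.

Hold $(L^*,S^*,X,\xi)$ fixed and let $\sigma\downarrow0$. We say that *estimation is attainable* if, for some choice of tuning parameters depending on $\sigma$, solutions of (2) converge to $(L^*,S^*)$. *Selection is attainable* if these solutions can also be chosen so that, for all small $\sigma$, the matrix $Circ(\hat L)$ has rank $rd_3$ and $\hat S$ has fiber support $\Omega$. Define

$$n_1=\tfrac34\,rsd,\qquad n_2=\tfrac34\,rsd\Big(1+\frac sd\Big).$$

**Theorem 4.1.** *Under Assumptions 1–3, fix $\delta\in(0,1)$. Each statement below holds with probability tending to one.*

*(a) If $n\ge(1+\delta)n_1$, estimation is attainable. If $n\le(1-\delta)n_1$, it is not, and the left side of (4) is at least $\delta/5$ for every noise level and every tuning.*

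*(b) If $n\ge(1+\delta)n_2$, selection is attainable. If $n\le(1-\delta)n_2$, it is not.*

*In the two positive statements, the tuning is deterministic and the conclusion holds for all solutions of (2).*

**Corollary 4.1.1.** *Suppose in addition that each Fourier slice of $K$ has distinct diagonal entries. If $n\le(1-\delta)n_1$, then with probability tending to one no symmetric penalty recovers $(L^*,S^*)$. If $n\ge(1+\delta)n_1$, then with probability tending to one the penalty in (2) does, for a suitable $\lambda$.*

Thus the penalty of [20] is optimal in its class, including the leading constant. The next result shows that the loss is not caused by a lack of information, and that centering the fibers removes it.

**Proposition 4.2.** *Under Assumptions 1–3, the following hold with probability tending to one.*

*(a) If $n>m=2rdd_3+sd$, then $L^*$ and $S^*$ can be computed exactly from the predictors and the noiseless responses, by a procedure that we do not claim is efficient.*

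*(b) Replace Uniform$(0,1)$ by Uniform$(-1,1)$, and assume also that $s_0\le d_3$ and $rs_0^2\kappa^2\log d=o(d)$. Then selection is attainable whenever $n\ge200(r+s_0)dd_3$.*

For example, take $r\asymp d^{0.2}$, $s_0\asymp d^{0.3}$ and $d_3=\lfloor d/r\rfloor$. Then

$$m\asymp d^{2.1},\qquad n_1\asymp d^{2.3},\qquad n_2\asymp d^{2.4},\qquad D\asymp d^{2.8}.$$

**Remark 4.3.** Take $s=o(d)$, well-conditioned components, and $\|L^*\|_F\asymp\|S^*\|_F$. The bound on $a_V$ in the proof of Lemma A.2 allows $\alpha\asymp\|L^*\|_F$. Hence (1) is $o(\|L^*\|_F^2)$ for small $\sigma$. Yet at $n=\lfloor n_1/2\rfloor\gg m$, every solution of (2) has squared error at least a constant times $\|L^*\|_F^2$. So (1) fails for (2) at such sample sizes, even if its first term is multiplied by $d_3$.

**Remark 4.4.** Under Assumption 1, $\mathbb E\langle Q,A\rangle^2=r\|A\|_F^2/D$ for every tensor $A$. Markov's inequality can therefore replace Lemma 3.2. It follows that (4) holds with probability at least $1-p$, with $\sqrt{n/p}$ in place of $\psi_1$, for *any* predictors independent of $L^*$. This includes the dependent Gaussian designs of [20].

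## 5. Discussion

When the slice-specific effects share a direction, the convex estimator needs a sample size proportional to the product of the tubal rank and the sparsity. In the model of Section 4, retuning cannot remove this cost, and for noiseless recovery neither can another symmetric penalty. Selection costs a further factor $1+s/d$. The positive mean of the fibers creates a large singular value at frequency zero. A certificate for estimation can cancel it using fibers outside $\Omega$, but the certificate that governs selection cannot.

Theorem 4.1 identifies the thresholds only as the noise vanishes and under Assumption 3, whereas Theorem 3.3 holds at every noise level.

One may also add to (2) the spikiness constraint of [1], which [20] assumes for $L^*$ but does not impose in the program. If $L^*$ satisfies it strictly, the constraint is inactive near the truth, and the two thresholds are unchanged. The error bound (4) is not claimed for that variant.

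## Appendix A: Proofs

Throughout, $N=d_3$.

### Proof of Lemma 3.1

The tensor $Q+P_{\mathbb T^\perp}W$ has spectral norm at most one. Its inner product with $L$ is therefore at most $\|L\|_{tnn}=\langle W,L\rangle$. Hence $\langle P_{\mathbb T}(Q-W),L\rangle\le0$, and since $L^*\in\mathbb T$,

$$\langle Q-W,L^*\rangle\le\|P_{\mathbb T}(Q-W)\|_F\,\|L-L^*\|_F .$$

Put $\epsilon=r-\langle W,Q\rangle\ge0$. Each singular pair $(p,q)$ of $\mathbf L^*$ has $1-p^T\mathbf Wq\ge0$, so the left side is at least $\tau\epsilon$.

Since $\|\Pi_U\mathbf W\|_F^2\le rN$, expanding the square gives $\|\Pi_U(\mathbf Q-\mathbf W)\|_F^2\le2N\epsilon$. The same bound holds for $(\mathbf Q-\mathbf W)\Pi_V$. Thus $\|P_{\mathbb T}(Q-W)\|_F^2\le4\epsilon$, and the first claim follows.

For $g\in\Omega$ we have

$$\|W_g/\lambda-\Xi_g\|\le2\|S_g-S_g^*\|/\|S_g^*\|.$$

If $S_g\neq0$, this is the usual bound for normalized vectors, because $W_g=\lambda S_g/\|S_g\|$. If $S_g=0$, the right side equals 2. Up to column order, $W_{Mat}$ is a block row of $\mathbf W$. Therefore

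$$1\ge\|(P_\Omega W)_{Mat}\|\ge\lambda\big(\|\Xi_{Mat}\|-2\|S-S^*\|_F/b\big).\qquad\square$$

### Proof of Lemma 3.2

The span of the predictors is a uniformly random $n$-dimensional subspace. We may instead fix it as the first $n$ coordinates, and take $\mathbb V$ to be the column space of a standard Gaussian matrix $G$ with $D$ rows and $\dim\mathbb V$ columns. The product of the two projections then has norm at most $\|G'\|/\sigma_{\min}(G)$, where $G'$ consists of the first $n$ rows of $G$. Apply Fact B.1. $\square$

### Proof of Theorem 3.3

Apply Lemma 3.2 to the line spanned by $Q$. Any $\lambda$-certificate $W$ has $\|W\|_F\le\lambda\sqrt{d_2N}$. If it lies in the span of the predictors, then

$$\langle W,Q\rangle\le\lambda\psi_1\sqrt{r/d_1}.\tag{5}$$

Let $x$ and $x'$ be twice the two terms on the left of (4). If either is at least one, there is nothing to prove. Otherwise, (3), (5) and Lemma 3.1 give

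$$1-x-x'\le(1-x^2)(1-x')\le\psi_1/\sqrt{\eta rsd_1}.\qquad\square$$

### Proof of Theorem 3.4

Let $q_{\omega,i}$ be the right singular vectors of $L^*_{[\omega]}$. Let $\mathbb V$ consist of the real tensors with Fourier slices $\sum_{i\le r}w_{\omega,i}\,p_{\omega,i}q_{\omega,i}^*$, where the $w_{\omega,i}$ are real. Its dimension is at most $rN$. Work on the event of Lemma 3.2 for this space, and suppose that a symmetric penalty $F$ recovers the true pair.

Let $\mathcal C$ be the product of the convex hulls of the orbits of $L^*$ and $S^*$ under their respective symmetries. Then $F\le F(L^*,S^*)$ on $\mathcal C$. So the affine set of feasible pairs meets $\mathcal C$ only at $(L^*,S^*)$.

The orbits lie on spheres and are not single points. Hence $(L^*,S^*)$ is extreme in $\mathcal C$ and is not in its relative interior. By Fact B.4, some non-zero linear functional is constant on the feasible set and is maximized over $\mathcal C$ at $(L^*,S^*)$. Being constant on the feasible set, it has the form $\langle W,L+S\rangle$, with $W\ne0$ in the span of the predictors.

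Maximality under the fiber symmetries gives $W_g=w_g\Xi_g$ with $w_g\ge0$ for $g\in\Omega$. It also shows that no other fiber of $W$ has norm above $\min_{g\in\Omega}w_g$. Put $\bar w^2=s^{-1}\sum_{g\in\Omega}w_g^2>0$. Then

$$\|W\|_F^2\le d_2N\bar w^2,\qquad\|u^TW_{Mat}\|^2\ge\eta_0s\bar w^2 .$$

The Fourier slices of an orthogonal tensor are arbitrary unitary matrices, subject only to conjugate symmetry. So maximality under the other symmetries and Fact B.4 give

$$W_{[\omega]}=\sum_{i\le r}w_{\omega,i}\,p_{\omega,i}q_{\omega,i}^*+W_\omega^\perp,\qquad\|W_\omega^\perp\|\le\min_iw_{\omega,i}.$$

Here the row and column spaces of $W_\omega^\perp$ are orthogonal to those of $L^*_{[\omega]}$. Consequently,

$$\|u^TW_{[\omega]}\|^2\le(\gamma^2+1/r)\sum_iw_{\omega,i}^2.$$

Averaging over $\omega$ and using Lemma 3.2,

$$\eta_0s\bar w^2\le(\gamma^2+1/r)\|P_{\mathbb V}W\|_F^2\le(\gamma^2+1/r)\,\psi_{rN}^2\,\bar w^2/d_1 .$$

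This contradicts the hypothesis. $\square$

### Auxiliary results for Section 4

From now on, Assumptions 1–3 are in force, and "w.h.p." means with probability tending to one. Put

$$\rho=s_0/d,\qquad u=d^{-1/2}(1,\dots,1)^T,\qquad\mu=\mathbb E\langle u,\Xi_g\rangle\quad(g\in\Omega).$$

Let $k_j$ be the number of fibers of $\Omega$ in lateral slice $j$, and put $k=\max_jk_j$ and $\beta^2=\sum_jk_j^2$. Let $C$ be the tensor all of whose fibers equal $\rho u$. Bounding each Fourier slice by its Frobenius norm gives

$$\|M\|_{sp}\le\beta\|M\|_{2,\infty}\qquad(M\in\mathbb S).\tag{6}$$

**Lemma A.1.** *W.h.p.,*

*(i) $k=O(s/d+\log d)$, $\ \beta^2=(1+o(1))s\kappa$, and $\|u\otimes1_\Omega-C\|_{sp}=(1+o(1))\sqrt s$;*

*(ii) $\langle u,\Xi_g\rangle=\sqrt3/2+o(1)$ uniformly on $\Omega$, and $\mu\to\sqrt3/2$;*

*(iii) $\|\Xi-\mu\,u\otimes1_\Omega\|_{sp}=O(\sqrt\kappa\log d)$.*

*For Uniform$(-1,1)$ entries, (i) and (iii) hold with $\mu=0$.*

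*Proof.* Each $k_j$ is Binomial$(N,\rho)$, so Chernoff's inequality bounds $k$.

Let $x_t\in\mathbb R^d$ be the indicator of the chosen columns in frontal slice $t$, minus $\rho$ in every coordinate. The $x_t$ are independent and centered. They satisfy $\|x_t\|^2=s_0(1-\rho)$ and $\mathbb E\langle x_t,x_{t'}\rangle^2\le s_0^2/(d-1)$ for $t\ne t'$.

Put $h_\omega=\sum_te^{-2\pi i\omega t/N}x_t$. The cross terms in $\|h_\omega\|^2$ are uncorrelated, so it has mean $s(1-\rho)$ and variance at most $2s^2/(d-1)$. There are $N=o(d)$ frequencies. By Chebyshev's inequality, w.h.p. $\|h_\omega\|^2=(1+o(1))s$ for all of them. The Fourier slices of $u\otimes1_\Omega-C$ are $uh_\omega^T$, and $\beta^2=\|h_0\|^2+s^2/d$. This proves (i).

Apply Hoeffding's inequality to the sum and the sum of squares of a fiber's entries. It gives $\langle u,\Xi_g\rangle=\sqrt3/2+O(\sqrt{\log d/d})$ with probability $1-O(d^{-10})$. This proves (ii).

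The coordinates of $\Xi_g$ are exchangeable. So its mean is $\mu u$, and its covariance has norm at most $\max\{\operatorname{Var}\langle u,\Xi_g\rangle,1/(d-1)\}=O(\log d/d)$. For centered entries the covariance is $I/d$.

Given $\Omega$, each Fourier slice in (iii) is a sum of independent centered matrices of norm at most 2. Its variance parameter is $O(k+s\log d/d)$. Fact B.2 and a union bound give (iii). $\square$

**Lemma A.2.** *For a large absolute constant $C_0$, put*

$$\theta=C_0\big(\log d/N+\sqrt{r\rho\kappa\log d}\big).$$

*Then $\rho\le\theta$ and $\theta\sqrt\kappa\to0$. W.h.p.,*

$$\|Q\|_{2,\infty}\le\theta/\beta,\qquad\|P_{\mathbb T}C\|_{2,\infty}\le\theta,\qquad\|P_{\mathbb T}M\|_{2,\infty}\le\theta\|M\|_{2,\infty}\quad(M\in\mathbb S).$$

*Proof.* The first two claims follow from $\rho\le\sqrt\rho$, $\kappa\le1+N$ and Assumption 3.

Let $a_U$ be the operator norm of a block row of $\mathbf U$, and let $a_V$ be the largest row norm of $\mathbf V$. Let $a_\Omega$ be the operator norm of the submatrix of $\mathbf V$ with rows $(j,-t)$, for $(j,t)\in\Omega$.

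Apply Fact B.1 to each Fourier slice of $G_U$ and $G_V$, placing real and imaginary parts side by side when the slice is complex. W.h.p., all singular values of $\mathbf G_U$ and $\mathbf G_V$ exceed $1/2$. It therefore suffices to bound the three quantities for the Gaussian factors.

A block row of $\mathbf G_U$ is a $d\times rN$ matrix with independent entries, and a row of $\mathbf G_V$ has $rN$ independent entries. The submatrix defining $a_\Omega$ is a Gaussian matrix series whose two variance matrices are $(r/d)I$ and $(s_0/d)I$. Facts B.1 and B.2, with $\log^2d\le rN\le d$, give w.h.p.

$$a_U^2=O(1/N),\qquad a_V^2=O(r/d),\qquad a_\Omega^2=O\big((r+s_0)\log d/d\big).$$

Fiber $(j,t)$ of a tensor is column $(j,-t)$ of the first block row of its block-circulant matrix. The three terms of $P_{\mathbb T}M$ thus have the following bounds on their fiber norms.

| Term | $M\in\mathbb S$, $\lVert M\rVert_{2,\infty}\le1$ | $M=C$ |
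|---|---|---|
| $\Pi_U\mathbf M$ | $a_U^2k$ | $a_U^2\rho N$ |
| $\mathbf M\Pi_V$ | $a_Va_\Omega\sqrt s$ | $a_V\sqrt{\rho s}$ |
| $\Pi_U\mathbf M\Pi_V$ | $a_Ua_V\beta$ | $a_Ua_Vs/\sqrt d$ |

The first row uses that each block of $\Pi_U$ has norm at most $a_U^2$. The second uses $\|M_{Mat}\|\le\sqrt s$ and $\|C_{Mat}\|=\sqrt{\rho s}$. The third uses (6) and $\|C\|_{sp}=s/\sqrt d$.

Every entry of the table is $O(\log d/N+\sqrt{r\rho\kappa\log d})$. For the middle row, note that $(r+s_0)s/d^2=\rho(rN+s)/d\le\rho\kappa$. Finally, $\|Q\|_{2,\infty}\le a_Ua_V$. $\square$

Define $H_1=\Xi-\mu P_{\Omega^c}C$ and $H_2=\Xi$. Both equal $\Xi$ on $\Omega$.

**Lemma A.3.** *On the preceding events and for large $d$, we have $\mathbb T\cap\mathbb S=\{0\}$. For $H\in\{H_1,H_2\}$ and $\lambda\ge0$, there is $Y\in\mathbb T$, affine in $\lambda$, such that $W_0=\lambda H+P_{\Omega^c}Y$ satisfies*

$$P_{\mathbb T}W_0=Q,\qquad P_\Omega W_0=\lambda\Xi,\qquad P_{\mathbb T^\perp}W_0=P_{\mathbb T^\perp}(\lambda H-P_\Omega Y),$$

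$$\|P_\Omega Y\|_{sp}\le2\theta(1+3\lambda\beta).\tag{7}$$

*If $\lambda\ge1/(2\beta)$, then $\|P_{\Omega^c}W_0\|_{2,\infty}=o(\lambda)$ and $\|W_0\|_F^2\le r+2\lambda^2s$. If $H=H_2$, then $W_0\in\mathbb M$.*

*Proof.* By Lemma A.2, $P_{\mathbb T}P_\Omega$ contracts the norm $\|\cdot\|_{2,\infty}$ by the factor $\theta<1/2$. Hence $\mathbb T\cap\mathbb S=\{0\}$, and the equation

$$Y-P_{\mathbb T}P_\Omega Y=Q-\lambda P_{\mathbb T}H$$

has a unique solution $Y\in\mathbb T$. The three identities follow by substitution.

Writing $H_1=(\Xi+\mu P_\Omega C)-\mu C$ shows that $\|P_{\mathbb T}H\|_{2,\infty}\le3\theta$ in both cases. Thus

$$\|Y\|_{2,\infty}\le2\theta(1/\beta+3\lambda),$$

and (6) gives (7). The next two bounds follow from this display, from $\|P_{\Omega^c}H\|_{2,\infty}\le\rho$, and from $\|H\|_F^2\le s(1+\rho)$. For $H=H_2$, we have $W_0=Y+(\lambda\Xi-P_\Omega Y)\in\mathbb M$. $\square$

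**Lemma A.4.** *Let $W_0\neq0$ be independent of $X$, and let $n\ge2m$. W.h.p., $X$ is injective on $\mathbb M$, and there is $z$ such that $W=X^Tz$ satisfies $W-W_0\in\mathbb M^\perp$ and*

$$\|z\|^2\le(1+o(1))\frac{\|W_0\|_F^2}{n-m},$$

$$\|W-W_0\|_{2,\infty}\le(1+o(1))\sqrt d\,\|z\|,\qquad\|W-W_0\|_{sp}\le6\sqrt{dN}\,\|z\| .$$

*If $W_0\in\mathbb M$, then $z\in X\mathbb M$.*

*Proof.* Let $\mathbb M'=\mathbb M+\operatorname{span}(W_0)$, and let $X_1$ be the restriction of $X$ to $\mathbb M'$. It is almost surely injective. Take $z=X_1(X_1^TX_1)^{-1}W_0$.

By the Wishart law, $\|W_0\|_F^2/\|z\|^2$ is chi-squared with $n-\dim\mathbb M'+1\ge n-m$ degrees of freedom. Given $X_1$, the tensor $W-W_0$ is distributed as $\|z\|P_{\mathbb M'^\perp}G$, where $G$ is a standard Gaussian tensor.

By Fact B.1, w.h.p. $\|G\|_{2,\infty}\le(1+o(1))\sqrt d$ and $\|G\|_{sp}\le6\sqrt{dN}$. For the latter, treat the real and imaginary parts of each Fourier slice separately. Fact B.3 transfers both bounds to $P_{\mathbb M'^\perp}G$. $\square$

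**Lemma A.5.** *Suppose that $\mathbb T\cap\mathbb S=\{0\}$, that $X$ is injective on $\mathbb M$, and that $W=X^Tz$ is a strict $\lambda$-certificate. Then $J(L,S)=\|L\|_{tnn}+\lambda\|S\|_{2,1}$ recovers $(L^*,S^*)$. With $\lambda_L=\sqrt\sigma$ and $\lambda_S=\lambda\sqrt\sigma$, all solutions of (2) converge to this pair as $\sigma\downarrow0$. If $z\in X\mathbb M$, they also have the correct rank and support for small $\sigma$.*

*Proof.* Every feasible pair satisfies

$$J(L,S)\ge\langle W,L+S\rangle=J(L^*,S^*).$$

By strictness, equality forces $L\in\mathbb T$ and $S\in\mathbb S$. Injectivity then gives $(L,S)=(L^*,S^*)$.

Comparing the objective (2) at a solution and at the truth gives

$$\frac{\|y-X(\hat L+\hat S)\|^2}{2n\sqrt\sigma}+J(\hat L,\hat S)\le\frac{\sigma^{3/2}\|\xi\|^2}{2n}+J(L^*,S^*).$$

So the solutions are bounded, and every cluster point is a feasible minimizer of $J$. This proves convergence.

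Put $E=\hat L+\hat S-L^*-S^*$. Monotonicity of subgradients gives $\langle\hat z-z,XE\rangle\ge0$. Since $XE=\sigma\xi-n\sqrt\sigma\,\hat z$, it follows that $\limsup\|\hat z\|\le\|z\|$.

Any cluster point $z'$ of $\hat z$ yields a certificate for the truth, so $P_{\mathbb M}X^T(z'-z)=0$. If $z\in X\mathbb M$, then $z'-z\perp z$. Together with $\|z'\|\le\|z\|$, this forces $z'=z$.

Thus $\hat W\to W$. For small $\sigma$, at most $rN$ singular values of $Circ(\hat W)$ equal one, and the fibers of $\hat W$ outside $\Omega$ have norm below $\lambda$. Hence $Circ(\hat L)$ has rank at most $rN$, and $\hat S\in\mathbb S$. Convergence to the truth makes the rank and the support exact. $\square$

### Proof of Theorem 4.1

Put $\beta_1^2=3s/4$ and $\beta_2^2=3s\kappa/4$, so that $n_i=rd\beta_i^2$. By Assumption 3, $m=o(n_1)$ and $n_2=o(D)$. We use Lemma 3.2 with $\zeta=\log d$.

*Positive statements.* Write

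$$H_1=(\Xi-\mu\,u\otimes1_\Omega)+\mu(u\otimes1_\Omega-C)+\mu P_\Omega C .$$

The first term has spectral norm $o(\sqrt s)$ by Lemma A.1. So does the last, because $\rho\beta=o(\sqrt s)$. Using Lemma A.1 for the middle term, and (6) for $H_2$, we obtain

$$\|H_i\|_{sp}\le(1+o(1))\beta_i,\qquad i=1,2.$$

Let $n\ge(1+\delta)n_i$, and apply Lemma A.3 with $H=H_i$ and $\lambda=(1+\delta)^{-1/4}/\beta_i$. Then $1/2\le\lambda\beta=O(\sqrt\kappa)$. Since $\theta\sqrt\kappa\to0$ and $r\to\infty$,

$$\|P_{\mathbb T^\perp}W_0\|_{sp}\le(1+\delta)^{-1/4}+o(1),\qquad\|P_{\Omega^c}W_0\|_{2,\infty}=o(\lambda),\qquad\|W_0\|_F^2\le(1+o(1))r .$$

Lemma A.4 now gives $W=X^Tz$ with $\|z\|^2\le(1+o(1))r/n$. Therefore

$$\|W-W_0\|_{2,\infty}\le\big((1+\delta)^{-1/4}+o(1)\big)\lambda,\qquad\|W-W_0\|_{sp}=O(s_0^{-1/2}).$$

So $W$ is a strict certificate. For $i=2$ we also have $z\in X\mathbb M$. Lemma A.5 gives both positive statements.

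*Converse in (a).* Lemma A.1(ii) gives $\eta\ge3/4-o(1)$. By Theorem 3.3, the left side of (4) is at least $\frac12(1-\sqrt{1-\delta})-o(1)\ge\delta/5$.

*Converse in (b).* By (a), we may assume that $n_1/2\le n\le(1-\delta)n_2$. W.h.p., $X$ is injective on $\mathbb M$, and Fact B.1 gives

$$\|X^Tz\|_F\ge\tfrac12\sqrt D\,\|z\|\qquad\text{for all }z.\tag{8}$$

Let $P^\perp$ project $\mathbb R^n$ onto $(X\mathbb M)^\perp$. Almost surely, $P^\perp\xi\ne0$. Suppose that selection is attainable.

*Step 1: the limiting certificate.* In this step the dimensions and the data are fixed, and constants may depend on them. Along the selected solutions, $\hat z$ is bounded by (8). Also $\lambda=\|\hat W\|_{2,\infty}\le1$, because $\hat S\ne0$. Pass to a subsequence on which $\hat z\to z$ and the ratio converges, and call its limit $\lambda$. Then $W=X^Tz$ is a $\lambda$-certificate for the truth.

Let $e=\|\hat L-L^*\|_F+\|\hat S-S^*\|_F$, which tends to zero. The matrices $Circ(\hat L)$ and $\mathbf L^*$ have equal rank, so the Schur complement formula gives $\|P_{\mathbb T^\perp}\hat L\|_F=O(e^2)$. Also $\hat S-S^*\in\mathbb S$.

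With $E$ as in Lemma A.5, we have $XE=\sigma\xi-n\lambda_L\hat z$. Injectivity and $\mathbb T\cap\mathbb S=\{0\}$ give $e=O(\sigma+\lambda_L+e^2)$. Applying $P^\perp$ gives

$$n\lambda_LP^\perp\hat z=\sigma P^\perp\xi+O(e^2).$$

Hence $\sigma=O(\lambda_L+e^2)$, and so $e=O(\lambda_L)$ and $e^2/\lambda_L\to0$. It follows that $P^\perp z$ is a multiple of $P^\perp\xi$.

Let $W_0$ be given by Lemma A.3 for $H_2$ and this $\lambda$. Then $P_{\mathbb M}W=W_0$. This equation determines the component of $z$ in $X\mathbb M$ as an affine function of $\lambda$. Thus $z$ lies in a subspace $\mathbb Z$ of dimension at most three, which is determined by $L^*$, $S^*$, $\xi$ and the restriction of $X$ to $\mathbb M$.

*Step 2: a test at frequency zero.* Let $A$ have fibers $A_{(j,t)}=v_ju$, where $v_j=k_j/\beta$. Its only non-zero Fourier slice is $Nuv^T$. Therefore

$$\|A\|_F=\sqrt N,\qquad\|P_{\mathbb T^\perp}A\|_{tnn}\le1,\qquad\langle\Xi,A\rangle=(\sqrt3/2+o(1))\beta .$$

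The vectors $u$ and $v$ are independent of $L^*$. So w.h.p.

$$\|P_{\mathbb T}A\|_{tnn}\le\|U_{[0]}^Tu\|+\|V_{[0]}^Tv\|=o(1).$$

The Gaussian vector $XP_{\mathbb M^\perp}A$ is independent of $\mathbb Z$. W.h.p., its projection onto $\mathbb Z$ has norm at most $\sqrt N\log d$. By (8) and $\|W\|_F\le\lambda\sqrt{dN}$, we have $\|z\|\le2\lambda/\sqrt d$. Since $\beta\ge\sqrt N$,

$$|\langle W,P_{\mathbb M^\perp}A\rangle|\le2\lambda\sqrt{N/d}\,\log d=o(\lambda\beta).$$

None of these events depends on $\lambda$. Using Lemma A.3 and $\|\Xi\|_{sp}\le\beta$,

$$\begin{aligned}1\ge\langle W,P_{\mathbb T^\perp}A\rangle&=\langle\lambda\Xi-P_\Omega Y,P_{\mathbb T^\perp}A\rangle+\langle W,P_{\mathbb M^\perp}A\rangle\\&\ge(\sqrt3/2-o(1))\lambda\beta-o(1).\end{aligned}$$

So $\lambda\le(1+o(1))/\beta_2$. Now (5), with $\langle W,Q\rangle=r$, gives $\psi_1^2\ge(1-o(1))n_2$. This contradicts $n\le(1-\delta)n_2$. $\square$

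### Proof of Corollary 4.1.1

Each $p_{\omega,i}$ is uniform on a real or complex sphere. So w.h.p. $\gamma^2=O(\log d/d)$, and hence $r\gamma^2\to0$. Lemma A.1 gives $\eta_0=3/4+o(1)$, and $rN=o(n_1)$. Theorem 3.4 with $\zeta=\log d$ gives the first claim. The second follows from the strict certificate constructed above and Lemma A.5. $\square$

### Proof of Proposition 4.2

(a) We use a dimension count in the spirit of [9]. Let $\mathcal B$ be the set of sums of a tensor of tubal rank at most $r$ and a tensor with at most $s$ non-zero fibers. It is a finite union of polynomial images of $\mathbb R^m$. Put $B^*=L^*+S^*$.

The set $\mathcal B\setminus\{B^*\}$ is semialgebraic of dimension at most $m$, so it is a finite union of connected analytic cells. On each cell, the function $B\mapsto\langle X_1,B-B^*\rangle$ is almost surely not identically zero. The first observation therefore lowers the dimension by at least one, and the argument repeats for each later observation. After $m+1$ observations, $B^*$ is the only element of $\mathcal B$ consistent with the data.

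With $H=H_2$ and $\lambda=1/(2\beta_2)$, the tensor $W_0$ of Lemma A.3 is a strict certificate. Apply the first claim of Lemma A.5 with the identity in place of $X$. It shows that minimizing $J$ subject to $L+S=B^*$ returns $(L^*,S^*)$.

(b) Take $H=\Xi$ and $\lambda=N^{-1/2}\ge1/\beta$. The additional assumptions imply that $\kappa\log^2d=o(N)$ and $\theta\sqrt{s_0\kappa}\to0$. Hence $\lambda\|\Xi\|_{sp}=o(1)$ by Lemma A.1(iii), and the right side of (7) is $o(1)$. Lemma A.3 gives

$$\|P_{\mathbb T^\perp}W_0\|_{sp}=o(1),\qquad\|P_{\Omega^c}W_0\|_{2,\infty}=o(\lambda),\qquad\|W_0\|_F^2\le r+2s_0 .$$

For $n\ge200(r+s_0)dN$, Lemma A.4 gives $z\in X\mathbb M$ with $\|z\|^2\le3/(200dN)$. Then $\|W-W_0\|_{sp}\le3/4$ and $\|W-W_0\|_{2,\infty}\le\lambda/2$. So $W$ is a strict certificate, and Lemma A.5 applies. $\square$

## Appendix B: Standard facts

**Fact B.1** ([7]). For a $p\times q$ standard Gaussian matrix $G$, the event $\|G\|>\sqrt p+\sqrt q+\zeta$ has probability at most $e^{-\zeta^2/2}$. If $p\ge q$, so does the event $\sigma_{\min}(G)<\sqrt p-\sqrt q-\zeta$.

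**Fact B.2** ([21]). Let $M_i$ be independent centered $p\times q$ matrices, real or complex, with $\|M_i\|\le h$. Put $\nu=\max\{\|\sum\mathbb EM_iM_i^*\|,\|\sum\mathbb EM_i^*M_i\|\}$. Then

$$\mathbb P\Big(\Big\|\sum M_i\Big\|\ge x\Big)\le(p+q)\exp\Big(-\frac{x^2}{2\nu+2hx/3}\Big).$$

If instead each $M_i$ is a centered Gaussian scalar times a fixed matrix, the bound holds with $h=0$.

**Fact B.3** ([2]). For a standard Gaussian vector $G$, an orthogonal projection $P$ and any norm $f$, we have $\mathbb P(f(PG)>x)\le\mathbb P(f(G)>x)$.

**Fact B.4.** If an affine set misses the relative interior of a non-empty convex set, then some hyperplane contains the former and has the latter on one side ([19], Theorem 11.2). If $\operatorname{Re}\langle A,O_1BO_2\rangle$ is maximized over unitary $O_1,O_2$ at the identities, then $A$ and $B$ have a simultaneous ordered singular value decomposition. The same holds for real matrices and orthogonal $O_1,O_2$. This is the equality case of von Neumann's trace inequality [13].
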